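# LINKED FACTOR ANALYSIS WITH MANY SESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linked factor analysis (LINFA) estimates a factor model from $K$ sessions, each of which records only some of the variables. Its existing theory keeps $K$ fixed. We ask whether maximum likelihood still links the sessions correctly when $K$ grows, and how many samples linking takes. We show that the likelihood can rotate the factors by a small systematic angle at every link. On a square tiling, all its stationary points remain inconsistent with $n=K^{3/2}$ samples in total, although $n\gg K\log^2K$ samples suffice for another estimator. We then find the minimax risk for every linked design of bounded local size. With two or more factors, the largest entrywise error in the covariance matrix has order $\min\{1,\sqrt{t_{\rm cov}/n}\}$, where $t_{\rm cov}$ is the cover time of the random walk on the linkage graph. The bounds match up to constants at every sample size. With one factor, the rate does not depend on the graph. The optimal estimator removes the bias of each link exactly and then solves one semidefinite program.

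## 1 Introduction

A factor model explains the dependence among $d$ variables through $q$ latent ones. In its Gaussian form, the observations have law $N(0,\Sigma)$ with
$$\Sigma=\Lambda\Lambda^{\rm T}+\Psi,\tag{1.1}$$
where $\Lambda\in\mathbb R^{d\times q}$ has rows $\lambda_i^{\rm T}$ and $\Psi$ is positive and diagonal. In applications such as calcium imaging, the variables are recorded over $K$ sessions, and many pairs are never seen together. Vinci (2024) introduced linked factor analysis (LINFA) for this setting. He described the overlaps by a linkage graph, computed the maximum likelihood estimator (MLE) by an EM algorithm, and studied its consistency and asymptotic normality for a fixed design.

An instrument with a fixed field of view covers a larger population by using more sessions. The covariance between two distant variables is then inferred through many links. Does the MLE survive this, and which property of the linkage graph determines the number of samples required?

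In Section 3 we show that the MLE can need polynomially more samples than necessary. Each link has a bias that is negligible compared with its noise. Parallel routes through the graph average out the noise, but the bias accumulates. In Section 4 we show that, for $q\ge2$, uniformly consistent estimation is possible exactly when the total sample size grows faster than the cover time of the linkage graph. Section 5 compares recording designs. All proofs are in the appendices.

Completion from overlapping blocks was studied by Bishop and Yu (2014), Chang et al. (2022) and Zhou et al. (2023). The closest statistical work is by Zheng and Tang (2024), who obtain entrywise bounds along chains of large blocks. Electrical quantities govern entrywise errors in rank-one and additive matrix completion (Király and Theran, 2013; Chen et al., 2024), and Cramér–Rao bounds for estimating rotations (Boumal et al., 2014). Our negative result is related to the incidental parameter problem of Neyman and Scott (1948), and to drift in visual odometry (Dubbelman et al., 2012). It occurs even though every session has a bounded number of parameters and a sample size tending to infinity.

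Aligning local solutions by estimating one orthogonal matrix for each is known as synchronization (Cucuringu et al., 2012). Its semidefinite relaxation is well understood on complete graphs (Bandeira et al., 2017; Zhong and Boumal, 2018). Abbe et al. (2018) found the contrast between two- and three-dimensional grids for weak recovery. On general graphs, McRae and Boumal (2024) prove that the relaxation is exact for arbitrary noise below a spectral threshold, which has order $K^{-3/2}$ on a square grid. For isotropic random noise, Theorem 4.2 below allows a noise level of order $1/\log K$ on that grid, and it bounds the largest error on every graph.

## 2 The Linked Factor Analysis Model

**2.1 Framework.** Let $V_1,\dots,V_K$ cover $\{1,\dots,d\}$, with $K\ge2$. Session $k$ yields $\nu$ samples from $N(0,\Sigma^{(k)})$, where $\Sigma^{(k)}=\Sigma_{V_kV_k}$. All $n=K\nu$ samples are independent. The *linkage graph* $G$ joins $k$ and $l$ when $|V_k\cap V_l|\ge q$. We write $E$ for its edge set and orient each edge arbitrarily. The *cover time* $t_{\rm cov}$ is the expected time that simple random walk on $G$ takes to visit every vertex, from the worst starting point.

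We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For any array, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_2$ is the root sum of squares.

**2.2 Assumptions.** Fix an integer $m$ and $b\in(0,1)$. Call a set $U$ of $q$ variables *good* if the least singular value of $\Lambda_U$ is at least $b$.

- **A1:** $2q+1\le|V_k|\le m$, and each variable belongs to at most $m$ sessions.
- **A2:** $G$ is connected, and sessions that share a variable are within distance $m$ in $G$.
- **A3:** $\|\lambda_i\|\le1/b$ and $b\le\Psi_{ii}\le1/b$ for all $i$.
- **A4:** $V_k\cap V_l$ contains a good set for every edge $(k,l)$. For every $k$ and $i\in V_k$, the set $V_k\setminus\{i\}$ contains two disjoint good sets.

Let $\mathcal P_b$ be the set of parameters satisfying A3 and A4. The constants $c,C>0$ depend only on $q,m,b$ and may change from line to line.

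A1 and A2 bound the design locally and leave its global shape free. The second half of A4 is a quantitative form of the condition of Anderson and Rubin (1956). It is used through the identity
$$\|\lambda_i\|^2=\Sigma_{iB}\Sigma_{AB}^{-1}\Sigma_{Ai},\tag{2.1}$$
which holds whenever $A,B,\{i\}$ are disjoint, $|A|=|B|=q$, and $\Sigma_{AB}=\Lambda_A\Lambda_B^{\rm T}$ is invertible.

## 3 Maximum Likelihood Estimation

**3.1 A square tiling.** Let $q=2$ and $K=\ell^2$, and index the sessions by $(s,t)\in\{1,\dots,\ell\}^2$, with $s$ increasing eastward. Each session has five private variables, and two *anchor* variables on each of its four sides. The anchors on a side are shared with the neighbor on that side, if there is one. Thus $G$ is the square grid, and A1–A2 hold with $m=13$.

Put $u(\phi)=(\cos\phi,\sin\phi)^{\rm T}$ and $\Psi=I$. The private loadings of session $(s,t)$ are
$$u(\pi s/2+\phi),\qquad \phi\in\{0,\pm\pi/12,\pm\pi/6\}.$$
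The anchors between $(s,t)$ and $(s+1,t)$, and those between $(s,t)$ and $(s,t+1)$, have loadings
$$\varepsilon\,u(\pi s/2+\phi),\qquad\phi\in\{\pi/6,\pi/3\}.$$
The same formula applies on the boundary, with $s=0$ or $t=0$ allowed. This parameter lies in $\mathcal P_b$ for some $b$ that depends only on $\varepsilon$.

**3.2 Drift of the likelihood.**

**Theorem 3.1 (Inconsistency of the LINFA MLE).** *There are absolute constants $\varepsilon,c>0$ with the following property. In the model of Section 3.1, let $K\to\infty$ with $\nu/\log K\to\infty$ and $\nu/K\to0$. With probability tending to one, every stationary point $(\hat\Lambda,\hat\Psi)$ of the two-factor LINFA likelihood satisfies*
$$\|\hat\Lambda\hat\Lambda^{\rm T}+\hat\Psi-\Sigma\|_\infty\ \ge\ c\min\{1,\;K^{3/2}/n\}.$$

The theorem covers the MLE whenever it exists. It also covers every limit of the EM algorithm with positive $\hat\Psi$, since such limits are stationary (Vinci, 2024). Starting the algorithm at the true parameter does not help.

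The mechanism is as follows. A session measures an anchor's loading more precisely in one direction than in the other, and these directions differ between horizontal neighbors. The fitted rotation between them then has a bias of order $1/\nu$, with the same sign at every link. Across the tiling, the biases add up to $\ell/\nu=K^{3/2}/n$. The proof is in Appendix A.1.

## 4 Minimax Estimation

**4.1 The cover time rate.** Define
$$\mathcal R=\inf_{\hat\Sigma}\ \sup_{(\Lambda,\Psi)\in\mathcal P_b}\mathbb E\|\hat\Sigma-\Sigma\|_\infty.$$

**Theorem 4.1 (Minimax risk).** *There is $b_0(q,m)>0$ such that, for $b\le b_0$, every design satisfying A1–A2 and every $\nu\ge1$,*
$$\mathcal R\asymp\begin{cases}\min\{1,\sqrt{t_{\rm cov}/n}\},&q\ge2,\\[2pt] \min\{1,\sqrt{K\log K/n}\},&q=1.\end{cases}$$
*The implied constants depend only on $q,m,b$.*

On the square grid, $t_{\rm cov}\asymp K\log^2K$. At $n=K^{3/2}$, the optimal error therefore has order $K^{-1/4}\log K$, while the error in Theorem 3.1 stays bounded away from zero.

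The cover time enters through the Gaussian free field. For $\phi\in\mathbb R^K$ and $e=(k,l)$, put $(\nabla\phi)_e=\phi_k-\phi_l$. Let $\mathcal H=\{\phi:\phi_1=0\}$, with Hilbert norm $\|\nabla\phi\|$. The free field $\Gamma$ is the standard Gaussian vector of $\mathcal H$. Set
$$\gamma=\mathbb E\|\Gamma\|_\infty+\sqrt{\log K}.$$
Every connected graph satisfies $t_{\rm cov}\asymp|E|(\mathbb E\|\Gamma\|_\infty)^2$ (Ding et al., 2012) and $t_{\rm cov}\ge cK\log K$ (Feige, 1995). Under A1–A2 we have $|E|\asymp K$, so
$$\gamma^2/\nu\asymp t_{\rm cov}/n.\tag{4.1}$$

**4.2 Algorithm.** The upper bound for $q\ge2$ is attained as follows. Appendix A.3 specifies the first three steps in full.

> **Algorithm 1: Debiased linking**
>
> **Input:** the data, the design, and $q,m,b$. Split each session into $m^2+2$ batches.
>
> 1. *Local frames.* From the first batch of session $k$, construct an analytic map $L_k$ such that $L_k(\Sigma^{(k)})=\Lambda_{V_k}g_k$ for an unknown orthogonal matrix $g_k$.
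> 2. *Debiasing.* For each edge $e=(k,l)$, use a fresh batch from each endpoint to generate bounded, exactly unbiased estimates of $g_k^{\rm T}g_l$.
> 3. *Symmetrization.* Randomize these estimates so that their noise is isotropic. Let $Y_e$ be their rescaled average.
> 4. *Synchronization.* Over matrices with $K\times K$ blocks of size $q\times q$, compute
> $$\hat Z\in\arg\max\Big\{\sum_{e=(k,l)}{\rm tr}(Y_eZ_{lk}):\ Z\succeq0,\ Z_{kk}=I\text{ for all }k\Big\}.\tag{4.2}$$
> 5. *Assembly.* Let $S_k$ be the sample covariance of the second batch. For each variable $i$, choose a session $k$ containing it, and let $\hat\lambda_i^{\rm T}$ be row $i$ of $L_k(S_k)\hat Z_{k1}$.
>
> **Output:** $\hat\Sigma_{ij}=\hat\lambda_i^{\rm T}\hat\lambda_j$ for $i\ne j$, and $\hat\Sigma_{ii}=(S_k)_{ii}$.

**4.3 Statistical properties of the synchronization step.**

**Theorem 4.2 (Synchronization on any graph).** *Let $G$ be any connected simple graph on $K\ge2$ vertices. Let $Y_e=g_k^{\rm T}(I+W_e)g_l$ for $e=(k,l)$, with each $g_k$ orthogonal. Suppose that $W=(W_e)_{e\in E}$*

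- *has mean zero;*
- *is distributed as a function of a standard Gaussian vector that is $\sigma$-Lipschitz for $\|\cdot\|_2$;*
- *has the same law as $(RW_eR^{\rm T})_e$ for every orthogonal $R$.*

*Then, with $C$ depending only on $q$,*
$$\mathbb E\max_k\|\hat Z_{1k}-g_1^{\rm T}g_k\|\le C\sigma\gamma.$$
*With probability at least $1-C\sigma\gamma$, the solution of (4.2) is unique and has rank $q$.*

Independent $N(0,\sigma^2)$ entries satisfy these hypotheses. The bound remains informative until $\sigma\gamma$ is of constant order, which is why Theorem 4.1 loses no logarithmic factor. The proof is in Appendix A.2.

## 5 Application to Recording Designs

Known cover times (Chandra et al., 1996) turn Theorem 4.1 into the following necessary and sufficient conditions for $\mathcal R\to0$ when $q\ge2$.

| Design | Linkage graph | Order of $t_{\rm cov}$ | Samples per session |
|---|---|---|---|
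| Serial | Path | $K^2$ | $\nu\gg K$ |
| Planar tiling | Square grid | $K\log^2K$ | $\nu\gg\log^2K$ |
| Volume tiling | Cubic grid | $K\log K$ | $\nu\gg\log K$ |

Since $t_{\rm cov}\le2|E|K$, serial recording has the worst possible order. Volume tiling has the best, and it costs no more in order than a one-factor model. No planar linkage graph of bounded degree improves on the order of the square grid, because all such graphs have $t_{\rm cov}\ge cK\log^2K$ (Jonasson and Schramm, 2000).

## 6 Conclusions

With at least two factors, the sample size that linking requires is the cover time of the linkage graph. Maximum likelihood need not attain it, because it does not control a bias that is repeated at every link.

Our results assume Gaussian data, a known number of factors, equal sample sizes and sessions of bounded size. Theorem 3.1 concerns one explicit family of models, and we have not determined the rate of the MLE for general designs. The constants in Algorithm 1 are large, so a practical bias correction for the LINFA likelihood remains to be found.

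## References

- Abbe, E., Massoulié, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. *Math. Stat. Learn.* 1.
- Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5.
- Bandeira, A., Boumal, N. and Singer, A. (2017). Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.* 163.
- Bishop, W. and Yu, B. (2014). Deterministic symmetric positive semidefinite matrix completion. *NeurIPS* 27.
- Boumal, N., Singer, A., Absil, P.-A. and Blondel, V. (2014). Cramér–Rao bounds for synchronization of rotations. *Inf. Inference* 3.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Chandra, A., Raghavan, P., Ruzzo, W., Smolensky, R. and Tiwari, P. (1996). The electrical resistance of a graph captures its commute and cover times. *Comput. Complexity* 6.
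- Chang, A., Zheng, L. and Allen, G. (2022). Low-rank covariance completion for graph quilting with applications to functional connectivity. arXiv:2209.08273.
- Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
- Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. *J. R. Stat. Soc. B* 30.
- Cucuringu, M., Lipman, Y. and Singer, A. (2012). Sensor network localization by eigenvector synchronization over the Euclidean group. *ACM Trans. Sensor Networks* 8.
- Ding, J., Lee, J. and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. *Ann. Math.* 175.
- Dubbelman, G., Hansen, P. and Browning, B. (2012). Bias compensation in visual odometry. *IROS*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
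- Feige, U. (1995). A tight lower bound on the cover time for random walks on graphs. *Random Structures Algorithms* 6.
- Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130.
- Jonasson, J. and Schramm, O. (2000). On the cover time of planar graphs. *Electron. Commun. Probab.* 5.
- Király, F. and Theran, L. (2013). Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
- McRae, A. and Boumal, N. (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
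- Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vinci, G. (2024). Linked factor analysis. arXiv:2401.02953.
- Zheng, R. and Tang, M. (2024). Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.
- Zhong, Y. and Boumal, N. (2018). Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28.
- Zhou, D., Cai, T. and Lu, J. (2023). Multi-source learning via completion of block-wise overlapping noisy matrices. *J. Mach. Learn. Res.* 24.

# Appendix

## A Proofs of Main Results

We use the following known facts. All spaces are finite-dimensional, and $\xi,\zeta,\zeta'$ denote independent standard Gaussian vectors.

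- **F1 (Gaussian comparison).** If $T$ is a linear map between Euclidean spaces, then $\mathbb E|T\zeta|\le\|T\|\,\mathbb E|\xi|$ for every seminorm on the target. This follows from Jensen's inequality.
- **F2 (Pisier, 1986).** A Lipschitz map $F$ into a normed space satisfies $\mathbb E\|F(\zeta)-\mathbb EF(\zeta)\|\le\frac\pi2\mathbb E\|DF(\zeta)\zeta'\|$.
- **F3 (majorizing measures; Talagrand, 2014).** A finite set $T$ in Euclidean space has subsets $T_j$, $j\ge0$, with $|T_j|\le2^{2^j}$ and $\max_{t\in T}\sum_j2^{j/2}{\rm dist}(t,T_j)\le C\,\mathbb E\max_{t\in T}\langle t,\xi\rangle$.
- **F4 (Tropp, 2012).** Fixed Hermitian matrices satisfy $\mathbb E\,{\rm tr}\exp(M_0+\sum_e\xi_eM_e)\le{\rm tr}\exp(M_0+\frac12\sum_eM_e^2)$.
- **F5 (Nacu and Peres, 2005).** Let $f:I\to(0,1)$ be real analytic on a closed interval $I\subset(0,1)$. From a coin with unknown success probability $p\in I$, one can simulate a coin with success probability exactly $f(p)$. The number of tosses used has exponential tails, uniformly on $I$.
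- **F6 (Caffarelli, 2000).** A probability density $e^{-U}$ with ${\rm Hess}\,U\succeq I/4$ is the law of a $2$-Lipschitz function of $\zeta$.

### A.1 Drift of the likelihood

*Proof of Theorem 3.1.*

**Step 1: linear coordinates.** Consider parameters near the truth. In session $k$, take the private loading with $\phi=0$ and write its polar angle as the true angle plus $\tau_k/\varepsilon$. For anchor $i$, write the length of its loading as $\varepsilon+\rho_i$ and its angle as the true angle plus $\beta_i/\varepsilon$.

The *frame* of session $k$ is obtained by rotating that private loading onto the positive first axis. In this frame, anchor $i$ has loading
$$(\varepsilon+\rho_i)\,u(\phi_{ki}+\alpha_{ki}/\varepsilon),\qquad\alpha_{ki}=\beta_i-\tau_k.\tag{A.1}$$
Here $\phi_{ki}\in\{\pi/6,\pi/3\}$, except that $\pi/2$ is subtracted on the west side. Let $w_k$ collect the deviations from the truth of the nine free private loading coordinates in this frame and of the thirteen entries $\Psi_{ii}$. Put $y_k=(w_k,(\rho_i,\alpha_{ki})_i)$.

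The covariance of session $k$ is $\Sigma_*(y_k)$, for a smooth function $\Sigma_*$ that does not depend on $k$ or $\ell$. The tuple $y=(y_k)$ is a linear function of the coordinates just introduced. Its range is the linear space $\mathcal Y$ defined by two requirements on each anchor $i$ shared by sessions $k,l$:

- its $\rho$ and $\Psi$ coordinates agree in the two sessions;
- $\alpha_{ki}-\alpha_{li}=\tau_l-\tau_k$, for some $\tau\in\mathbb R^K$ common to all anchors.

The space $\mathcal Y$ does not depend on $\varepsilon$.

**Step 2: expansion of the score.** We make a second-order expansion, as in Cox and Snell (1968). Write
$$\Sigma_*(x)=\Sigma_0+Jx+Q(x)+O(\|x\|^3),$$
with $J$ linear and $Q$ quadratic. Step 3 shows that $J$ is injective for small $\varepsilon$. Give symmetric matrices the inner product $\langle A,B\rangle=\frac12{\rm tr}(\Sigma_0^{-1}A\Sigma_0^{-1}B)$, with norm $|\cdot|$. For tuples, sum over sessions.

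Let $z_k$ be the sample covariance of session $k$ minus $\Sigma_0$. The $z_k$ are independent and centered, with covariance $I/\nu$ in this inner product and $\mathbb E|z_k|^4\le C/\nu^2$. Let $f_k$ be the negative log-likelihood of session $k$, divided by $\nu$. Then
$$Df_k(x)v=\tfrac12{\rm tr}\big[\Sigma_*(x)^{-1}\,(D\Sigma_*(x)v)\,\Sigma_*(x)^{-1}(\Sigma_*(x)-\Sigma_0-z_k)\big].$$
Hence, for a fixed bilinear map $N$ and small $x$,
$$\begin{aligned}Df_k(x)v={}&\langle Jv,Jx-z_k\rangle+\langle Jv,Q(x)\rangle+\langle N(x,v),Jx-z_k\rangle\\&+O\big(\|v\|\|x\|^2(\|x\|+|z_k|)\big).\end{aligned}\tag{A.2}$$
Let $P$ be the orthogonal projection onto $J\mathcal Y$, and define $y^0\in\mathcal Y$ by $Jy^0=Pz$.

For $r\in\{0,1\}$, let $\mathcal T_r$ be the set of single-session vectors in which corresponding anchors on opposite sides have equal $\rho$ and $\Psi$ coordinates, and
$$\alpha_{\rm north}=\alpha_{\rm south},\qquad\alpha_{\rm east}-\alpha_{\rm west}=r.$$
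Let $v_*$ minimize $|Jv|$ over $\mathcal T_1$. Then $Jv_*\perp J\mathcal T_0$. The constant tuple $(v_*,\dots,v_*)$ belongs to $\mathcal Y$, with $\tau_{(s,t)}=s$. Define
$$\Xi=\sum_k\big[\langle Jv_*,Q(y_k^0)\rangle+\langle N(y_k^0,v_*),Jy_k^0-z_k\rangle\big].$$

**Step 3: the mean of $\Xi$.** We show that, for a small fixed $\varepsilon$ and all large $\ell$,
$$\mathbb E\,\Xi\ge c_1K/\nu\quad\text{with }c_1>0.\tag{A.3}$$
The terms containing $N$ have mean zero, because $Pz$ and $(I-P)z$ are uncorrelated.

For the other terms, let $\varepsilon\to0$. With $e=u(\phi_{ki})$ and $f=u'(\phi_{ki})$, the expansion of (A.1) to second order is
$$\varepsilon e+a+\varepsilon^{-1}(\rho\alpha f-\tfrac12\alpha^2e),\qquad a=\rho e+\alpha f.$$
Let $\Lambda_{\rm p}$ and $\Sigma_{\rm p}$ be the true private loading and covariance matrices in the session's frame. Then $\Sigma_0\to{\rm diag}(\Sigma_{\rm p},I_8)$, $J\to J_0$ and $\varepsilon Q\to Q_0$. In the private–anchor block, $J_0x$ has columns $\Lambda_{\rm p}a_i$. Its two diagonal blocks depend only on $w$. The matrix $Q_0(x)$ has zero diagonal blocks, and its private–anchor columns are $\Lambda_{\rm p}(\rho\alpha f-\frac12\alpha^2e)$. In the limiting inner product,
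$$|J_0x|^2=\mathcal Q(w)+\sum_ia_i^{\rm T}Ha_i,\qquad H=\Lambda_{\rm p}^{\rm T}\Sigma_{\rm p}^{-1}\Lambda_{\rm p}.$$
The form $\mathcal Q$ is positive definite, since (2.1) recovers the private parameters smoothly from their covariance. Our choice of private angles gives
$$H^{-1}=I+(\Lambda_{\rm p}^{\rm T}\Lambda_{\rm p})^{-1}={\rm diag}(\eta_1,\eta_2),\qquad1<\eta_1<\eta_2.$$
So $J_0$ is injective, and $v_*$ converges to the minimizer $v_0$ of $|J_0v|$ over $\mathcal T_1$.

The matrix $\nu\,{\rm Cov}(y^0)$ is the inverse of the form $\sum_k|Jy_k|^2$ on $\mathcal Y$. It therefore converges in operator norm, uniformly in $\ell$. Consequently, uniformly in $\ell$ and $\nu$,
$$\frac{\varepsilon\nu}{K}\mathbb E\,\Xi=\frac1K\sum_k\mathbb E\langle J_0v_0,Q_0(y_k)\rangle+o(1)\quad(\varepsilon\to0),\tag{A.4}$$
where $y$ is Gaussian on $\mathcal Y$ with density proportional to $\exp(-\frac12\sum_k|J_0y_k|^2)$.

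Consider an anchor shared by session $k$ and its eastern neighbor $l$, and express everything in the frame of $k$. The matrix $H$ of session $l$ becomes $H'$, with $H'^{-1}={\rm diag}(\eta_2,\eta_1)$. The anchor's two vectors satisfy $a-a'=\Delta f$, where $\Delta=\tau_l-\tau_k$. Put $\eta=\eta_1+\eta_2$. Given $\Delta$, the sum $a^{\rm T}Ha+a'^{\rm T}H'a'$ is minimized when
$$Ha=-H'a'=\frac{\Delta}{\eta}f,\qquad\rho=e^{\rm T}a=\kappa\Delta,\qquad\kappa=\frac{\sqrt3\,(\eta_2-\eta_1)}{4\eta}>0.\tag{A.5}$$

Taking $\Delta=1$ gives the east and west loading coordinates of $v_0$. Its other coordinates vanish. So the anchor contributes
$$\eta^{-1}\mathbb E(\rho\alpha_{ki}-\rho\alpha_{li})=\eta^{-1}\mathbb E(\rho\Delta)$$
to the sum in (A.4). A Gaussian conditional mean minimizes the quadratic form, so (A.5) also gives $\mathbb E(\rho\mid\nabla\tau)=\kappa\Delta$. The contribution is therefore $\kappa\,{\rm Var}(\Delta)/\eta$.

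We have ${\rm Var}(\Delta)=\sup_{y\in\mathcal Y}\Delta(y)^2/|J_0y|^2$. Take $\alpha_{ki}=-1$ on the eight anchors of session $k$, and all other coordinates zero. Since $H\preceq I$, this gives ${\rm Var}(\Delta)\ge1/8$. There are $2\ell(\ell-1)$ anchors shared between horizontal neighbors, and the boundary anchors contribute $O(\ell)$. This proves (A.3). We now fix $\varepsilon$, so all later constants are absolute.

**Step 4: conclusion.** The variable $\Xi$ is a quadratic form in $z$ with bounded operator norm. Independence and the fourth moment bound give ${\rm Var}\,\Xi\le CK/\nu^2$. Also, $\sum_k\langle Jv_*,z_k\rangle=O_P(\sqrt{K/\nu})=o_P(K/\nu)$. For any fixed $\delta_0>0$, the following therefore hold with probability tending to one:
$$\max_k|z_k|\le\delta_0,\qquad|z|^2\le CK/\nu,\qquad\Xi-\sum_k\langle Jv_*,z_k\rangle\ge\frac{c_1K}{2\nu}.\tag{A.6}$$
The first bound uses $\nu/\log K\to\infty$.

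On this event, consider any stationary point whose covariance error $\delta=\|\hat\Sigma-\Sigma\|_\infty$ is at most $\delta_0$. By Lemma B.1, after an orthogonal transformation, all its coordinates from Step 1 are $O(\delta)$. Its tuple $\hat y$ satisfies $\sum_kDf_k(\hat y_k)v_k=0$ for all $v\in\mathcal Y$.

First take $v=\hat y-y^0$. Then (A.2) gives $|Jv|^2\le C\delta_0\|v\|\|\hat y\|$. Since $\|y^0\|\le C|z|$, for small $\delta_0$ we obtain
$$\|\hat y-y^0\|\le C\delta_0|z|.$$

Next take $v_k=v_*$ for all $k$. Replacing $\hat y$ by $y^0$ in the quadratic terms of (A.2) costs $O(\delta_0|z|^2)$, and the remainders obey the same bound. Thus
$$0=\Big\langle Jv_*,J\sum_k\hat y_k\Big\rangle-\sum_k\langle Jv_*,z_k\rangle+\Xi+O(\delta_0K/\nu).$$
Each linear equation defining $\mathcal T_0$, evaluated at $\sum_k\hat y_k$, telescopes to $O(\ell)$ boundary terms of size $O(\delta)$. For the angles, this is because $\tau_k$ cancels between opposite sides of a session. Since $Jv_*\perp J\mathcal T_0$, the first term is $O(\ell\delta)$.

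For a small enough $\delta_0$, (A.6) now gives $C\ell\delta\ge c_1K/(4\nu)$. Hence every stationary point has $\delta\ge\min\{\delta_0,c\ell/\nu\}$. ∎

### A.2 Synchronization

*Proof of Theorem 4.2.* Feasible matrices in (4.2) have blocks of norm at most one, so we may assume that $\sigma\gamma$ is smaller than a suitable constant.

For a function $\phi$ on the vertices and $e=(k,l)$, write $\phi_e^-=\phi_k$ and $\phi_e^+=\phi_l$. Products are taken edge by edge. A *circulation* is a vector in $\mathbb R^E$ orthogonal to all gradients. Let $\Pi$ be the orthogonal projection onto circulations, and define
$$B_a(\phi,\psi)=\langle\Pi a,\ \phi^-\psi^+-\phi^+\psi^-\rangle,\qquad|a|_0=\sup_{\|\nabla\phi\|,\|\nabla\psi\|\le1}B_a(\phi,\psi).\tag{A.7}$$
Lemma B.3 provides a seminorm $|\cdot|_*\ge|\cdot|_0$ such that
$$\mathbb E|\xi|_*\le C\gamma,\qquad\mathbb E|\Gamma^\pm a|_*\le4\gamma|a|_*.\tag{A.8}$$
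For a tuple $A=(A_e)$ of $q\times q$ matrices, let ${\rm sy}A$ and ${\rm sk}A$ be its symmetric and skew parts. Put
$$\|A\|_\star=\max_e\|A_e\|+\sup_{\|x\|=\|x'\|=1}|x^{\rm T}({\rm sk}A)x'|_*.$$
This norm is invariant under simultaneous orthogonal conjugation.

Fix $\epsilon_0=1/(64q)$. Let $\Omega$ be the set of $W$ for which there are orthogonal $h_1=I,h_2,\dots,h_K$ such that the residuals
$$A_e=h_k(I+W_e)h_l^{\rm T}-I$$
satisfy $\|A\|_\star<3\epsilon_0$ and every entry of ${\rm sk}A$ is a circulation.

**Step 1: global optimality on $\Omega$.** This is a dual certificate argument of the kind used by Bandeira et al. (2017). Every feasible $Z$ has the form $Z_{kl}=(u_kh_kg_k)^{\rm T}(u_lh_lg_l)$, where the $u_k$ are $Kq\times q$ matrices with orthonormal columns. Its objective value is $f(u)=\sum_e{\rm tr}(u_k(I+A_e)u_l^{\rm T})$. Expanding, with superscripts denoting matrix entries,
$$\begin{aligned}\sum_e{\rm tr}(I+A_e)-f(u)&=\frac12\sum_e{\rm tr}\big(\nabla u_e(I+{\rm sy}A_e)\nabla u_e^{\rm T}\big)-\sum_i\sum_{r<s}B_{({\rm sk}A)^{rs}}(u^{ir},u^{is})\\&\ge\tfrac12(1-q\|A\|_\star)\|\nabla u\|_2^2\ \ge\ \tfrac14\|\nabla u\|_2^2.\end{aligned}\tag{A.9}$$
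Thus the unique solution is $\hat Z_{kl}=g_k^{\rm T}h_k^{\rm T}h_lg_l$. In particular, $W\in\Omega$ determines $h$ and $A$.

**Step 2: derivatives.** The circulation condition says that $\langle\nabla\phi,A\rangle=0$ for all skew-valued $\phi$ with $\phi_1=0$, in the entrywise inner product. Perturb $W$ by $\dot W$ and $h_k$ by $\psi_kh_k$, with $\psi_k$ skew and $\psi_1=0$. Then
$$\dot A=\nabla\psi+\psi^-A-A\psi^++h^-\dot W(h^+)^{\rm T}.$$
Inequality (A.9) also holds for square $u_k$. Taking $u_k=\exp(t\psi_k)$ and comparing terms of order $t^2$ gives
$$\langle\nabla\psi,\ \nabla\psi+\psi^-A-A\psi^+\rangle\ge\tfrac12\|\nabla\psi\|_2^2.$$
By the implicit function theorem, $\Omega$ is open and $h,A$ are smooth on it. Moreover, the derivative $\psi$ is linear in $\dot W$ and satisfies
$$\|\nabla\psi\|_2\le2\|\dot W\|_2.\tag{A.10}$$

Fix $W\in\Omega$, and let $\dot W=T\zeta'$ with $\|T\|\le\sigma$. By (A.10) and F1, every expected seminorm of an entry of $\psi$ is at most that of $2\sigma\Gamma$. This gives
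$$\mathbb E\max_k\|\psi_k\|+\mathbb E\max_e\|\dot A_e\|\le C\sigma\gamma.$$
With $S={\rm sy}A$, we have ${\rm sk}(\psi^-S-S\psi^+)=\frac12((\nabla\psi)S+S\nabla\psi)$. So each entry of ${\rm sk}\dot A$ is a sum of two kinds of terms:

- a linear image of $\zeta'$ in $\mathbb R^E$, with operator norm at most $C\sigma$;
- a bounded number of products of an entry of $\psi^\pm$ with an entry of ${\rm sk}A$.

Applying F1 and the two bounds in (A.8), respectively, yields
$$\mathbb E\big(\|\dot A\|_\star+\max_k\|\psi_k\|\big)\le C\sigma\gamma.\tag{A.11}$$

**Step 3: concentration.** On $\Omega$, let $\chi=\min\{1,(2-\|A\|_\star/\epsilon_0)_+\}$ and $F=(\chi,\chi A,\chi h)$. Set both to zero outside $\Omega$. Give triples $(t,A,h)$ the norm $|t|+\|A\|_\star+\max_k\|h_k\|$.

The set $\{W\in\Omega:\|A\|_\star\le2\epsilon_0\}$ is compact, being a continuous image of a compact set of pairs $(h,A)$. Hence $F$ is Lipschitz. Its directional derivatives have norm at most $C(\|\dot A\|_\star+\max_k\|\psi_k\|)$ on $\Omega$, and they vanish elsewhere. Write $W$ as a $\sigma$-Lipschitz function of $\zeta$. Then F2 and (A.11) give
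$$\mathbb ED\le\delta:=C\sigma\gamma,\qquad\text{where }D=\|F(W)-\mathbb EF(W)\|.$$

Conjugating $W$ by an orthogonal matrix conjugates $A$ and $h$, and leaves $\chi$ unchanged. The means therefore commute with every orthogonal matrix, so
$$\mathbb E\chi A_e=\alpha_eI,\qquad\mathbb E\chi h_k=\beta_kI$$
for some scalars $\alpha_e,\beta_k$.

When $\chi>0$, we have $\|h_kh_l^{\rm T}-I\|\le2\epsilon_0+\|W_e\|$. Since ${\rm tr}(R-I)=-\frac12\|R-I\|_2^2$ for orthogonal $R$,
$$q^{-1}|{\rm tr}A_e|\le4\epsilon_0^2+\|W_e\|^2+\|W_e\|.$$
The Gaussian Poincaré inequality gives $\mathbb E\|W_e\|^2\le C\sigma^2$. Thus $|\alpha_e|\le4\epsilon_0^2+C\sigma\le\epsilon_0/8$. Scalar matrices have no skew part, so
$$\mathbb E\,\chi\|A\|_\star\le\delta+\epsilon_0/8.$$

**Step 4: $\Omega$ has high probability.** If $0<\chi<1$, then $\|A\|_\star\ge\epsilon_0$. Hence, with $p=\mathbb E\chi$,
$$p(1-p)=\mathbb E\chi(1-\chi)+{\rm Var}\chi\le\tfrac18+\delta/\epsilon_0+\delta<\tfrac14.$$
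The same bound holds with $sW$ in place of $W$, for every $s\in[0,1]$. The function $s\mapsto\mathbb E\chi(sW)$ is continuous, equals one at $s=0$, and never equals $1/2$. Therefore $p>1/2$.

By Markov's inequality, and F2 applied to $W$, the event
$$\{D\le\epsilon_0/8,\ \max_e\|W_e\|\le\epsilon_0\}$$
has probability at least $1-C\sigma\gamma$. On it, $\chi>1/4$, so $W\in\Omega$ and $\|h_k-(\beta_k/\chi)I\|\le4D$. Since $h_k$ is orthogonal, $\|h_k-s_kI\|\le8D\le\epsilon_0$ for some sign $s_k$.

Adjacent vertices have $\|h_k-h_l\|\le3\epsilon_0$, so their signs agree. As $h_1=I$, all signs are positive. Thus $\max_k\|\hat Z_{1k}-g_1^{\rm T}g_k\|\le8D$ on this event, and the error is at most $2$ outside it. Taking expectations completes the proof. ∎

### A.3 Minimax upper bound

*Proof of the upper bounds in Theorem 4.1.* Let $q\ge2$. The zero estimator has bounded risk. By (4.1), it suffices to prove a bound of $C\gamma/\sqrt\nu$ when $\nu\ge C\gamma^2$.

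**Step 1: local frames.** The conditions in A3–A4 that involve only $V_k$ define a compact set of session parameters. In this set, choose $(\tilde\Lambda_k,\tilde\Psi_k)$ whose covariance $\tilde\Sigma_k$ is nearest to the sample covariance of the first batch. For any fixed small $\delta$, we have $\max_k\|\tilde\Sigma_k-\Sigma^{(k)}\|\le\delta$ outside an event of probability $CKe^{-c\nu}$. Condition on first batches for which this holds.

For a complex symmetric $S$ near $\tilde\Sigma_k$, let $M(S)$ have the off-diagonal entries of $S$ and the diagonal entries $S_{iB}S_{AB}^{-1}S_{Ai}$. Here $A,B\subset V_k\setminus\{i\}$ are disjoint and good for $\tilde\Lambda_k$. Define
$$L_k(S)=M(S)\tilde\Lambda_k\big(\tilde\Lambda_k^{\rm T}M(S)\tilde\Lambda_k\big)^{-1/2},\qquad F_e(S,S')=L_k(S)_U^{-1}L_l(S')_U,$$
where $e=(k,l)$ and $U\subset V_k\cap V_l$ is good for $\tilde\Lambda_k$.

We have $L_k(\tilde\Sigma_k)=\tilde\Lambda_k$. By A3–A4, these maps are holomorphic and bounded by $C$ within distance $c$ of the pilot covariances. By (2.1), $M(\Sigma^{(k)})=\Lambda_{V_k}\Lambda_{V_k}^{\rm T}$. Hence
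$$L_k(\Sigma^{(k)})=\Lambda_{V_k}g_k,\qquad F_e(\Sigma^{(k)},\Sigma^{(l)})=g_k^{\rm T}g_l,$$
where $g_k$ is the orthogonal polar factor of $\Lambda_{V_k}^{\rm T}\tilde\Lambda_k$.

**Step 2: exact debiasing.** For now, give each edge an unlimited independent supply of samples from its endpoints. For each endpoint, use the affine coordinates
$$x_v=\frac{v^{\rm T}Sv}{v^{\rm T}\tilde\Sigma v}-1,$$
where $v$ ranges over the standard basis vectors and the sums of two distinct ones. There are $p\le m(m+1)$ coordinates in all. By Cauchy's estimates, for a constant $r\in(0,1)$,
$$F_e=\sum_\alpha F_\alpha x^\alpha,\qquad\|F_\alpha\|_2\le C(2r)^{-|\alpha|}.$$
Choose $\delta$ so that the true coordinates satisfy $|x_v|\le r/2$.

For a fresh sample $X$, the event $(v^{\rm T}X)^2\le v^{\rm T}\tilde\Sigma v$ has probability $\mathbb P((1+x_v)\chi_1^2\le1)$. This is an analytic function of $x_v$ with nonzero derivative. By F5, we can therefore simulate a random sign with mean exactly $x_v/r$, using a number of samples with exponential tails.

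We now sample one term of the series at random (compare McLeish, 2011). Draw the multi-index $\alpha$ with probability $2^{-p-|\alpha|}$. For each $v$, generate $\alpha_v$ independent signs of mean $x_v/r$. Multiply the product of all these signs by $2^p(2r)^{|\alpha|}F_\alpha$, and call the result $\Theta$. Then
$$\|\Theta\|_2\le C,\qquad\mathbb E\Theta=g_k^{\rm T}g_l.$$
The number of samples used still has exponential tails, since $|\alpha|$ does.

**Step 3: symmetrization.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^{q\times q}$, and put $w(T)=T/\sqrt{1+\|T\|_2^2}$. For a small constant $a>0$, draw $T$ from the density $\varphi(T)(1+a\langle w(T),\Theta\rangle)$.

This density is affine in $\Theta$. After averaging over $\Theta$, the matrix $g_kTg_l^{\rm T}$ therefore has exactly the density
$$\varphi(T)\big(1+a\,{\rm tr}\,w(T)\big).$$
This law is invariant under conjugation and has mean $\mu I$ for a known constant $\mu>0$. It satisfies the hypothesis of F6 when $a$ is small, because $w$ and its first two derivatives are bounded.

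Let $Y_e$ be the average of $N=\lfloor c\nu\rfloor$ independent copies of $T/\mu$. The hypotheses of Theorem 4.2 then hold with $\sigma=2/(\mu\sqrt N)\le C/\sqrt\nu$. For small $c$, Chernoff's bound shows that no edge exhausts its actual batches, except with probability $CKe^{-c\nu}$.

**Step 4: risk.** Let the algorithm return zero if a batch is exhausted or some $S_k$ falls outside the domain of $L_k$. Its output is then always bounded. Outside the exceptional events,
$$\|L_k(S_k)\hat Z_{k1}-\Lambda_{V_k}g_1\|\le C\|S_k-\Sigma^{(k)}\|+C\|\hat Z_{1k}-g_1^{\rm T}g_k\|.$$
Bernstein's inequality gives $\mathbb E\max_k\|S_k-\Sigma^{(k)}\|\le C\sqrt{\log K/\nu}$. With Theorem 4.2, the risk is at most
$$C\big(\sqrt{\log K/\nu}+\gamma/\sqrt\nu+Ke^{-c\nu}\big)\le C\gamma/\sqrt\nu.$$
Averaging over the auxiliary randomness gives a nonrandomized estimator whose risk is no larger.

When $q=1$ and $\delta$ is small, $g_kg_l$ is the sign of $F_e(\tilde\Sigma_k,\tilde\Sigma_l)$. A spanning tree then recovers every $g_1g_k$ exactly. The same assembly has risk at most $C\sqrt{\log K/\nu}$ when $\nu\ge C\log K$. ∎

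### A.4 Minimax lower bound

*Proof of the lower bounds in Theorem 4.1.* Let $q\ge2$. The minimax risk is nonincreasing in $\nu$, so it suffices to prove $\mathcal R\ge c\gamma/\sqrt\nu$ for $\nu\ge C\gamma^2$.

**Step 1: a submodel.** By A1, we can color the variables with numbers $t_i\in\{1/m^2,2/m^2,\dots,1\}$ so that colors within a session are distinct. Put $\lambda_i^0=(1,t_i,\dots,t_i^{q-1})^{\rm T}$. Any $q$ of these vectors in one session form a Vandermonde matrix with least singular value at least $c(q,m)$.

Assign each variable to a session $k(i)$ containing it, with $k(i)=1$ on $V_1$. For $\theta=(\vartheta,\omega)\in\mathcal H\times\mathbb R^d$, obtain $\lambda_i$ by rotating the first two coordinates of $\lambda_i^0$ through the angle $\vartheta_{k(i)}$. Set $\Psi_{ii}=2+\sin\omega_i$, and define the seminorm
$$|\theta|_\circ=\max_i|\vartheta_{k(i)}|+\|\omega\|_\infty.$$
There are $\delta,b_0>0$, depending only on $q,m$, such that $|\theta|_\circ\le\delta$ implies membership in $\mathcal P_{b_0}$. On this set,
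$$\|\Sigma(\theta)-\Sigma(\theta')\|_\infty\ge c|\theta-\theta'|_\circ.\tag{A.12}$$
Indeed, the diagonal of $\Sigma$ determines $\omega$ in a Lipschitz way. For $i\notin V_1$ and a fixed good set $U\subset V_1$, the relation $\Sigma_{Ui}=\Lambda_U^0\lambda_i$ does the same for $\vartheta_{k(i)}$.

**Step 2: a prior.** Let $\theta=\nu^{-1/2}(\Gamma,\xi)$. Since $d\asymp K$, we have $\mathbb E\|\xi\|_\infty\asymp\sqrt{\log K}$. By A2, every session is within distance $m$ of some $k(i)$, so
$$\mathbb E\|\Gamma\|_\infty\le\mathbb E\max_i|\Gamma_{k(i)}|+C\sqrt{\log K}.$$
Hence $\mathbb E|(\Gamma,\xi)|_\circ\asymp\gamma$. Equivalence of Gaussian moments gives $\mathbb E|\theta|_\circ^2\le C\gamma^2/\nu$.

**Step 3: the posterior.** The matrix $\Sigma^{(k)}(\theta)\succeq I$ depends only on the coordinates $\vartheta_{k(i)}-\vartheta_k$ and $\omega_i$, for $i\in V_k$. It is bounded, as are its first two derivatives in these coordinates. By A1–A2, the sum of their squares over all sessions is at most $C(\|\nabla\vartheta\|^2+\|\omega\|^2)$.

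For every $\theta$, with probability at least $1/2$, all the session sample covariances have trace at most $C$. For such data, the Hessian of the negative log posterior has norm at most $C\nu$ everywhere on $\mathcal H\times\mathbb R^d$. The likelihood is bounded, so the posterior has Gaussian tails. After rescaling, Lemma B.4 shows that every estimator satisfies
$$\mathbb E|\hat\theta-\theta|_\circ\ge c\gamma/\sqrt\nu.$$

Given $\hat\Sigma$, let $\hat\theta$ minimize $\|\hat\Sigma-\Sigma(\cdot)\|_\infty$ over $\{|\cdot|_\circ\le\delta\}$. If $|\theta|_\circ\le\delta$, then (A.12) gives $|\hat\theta-\theta|_\circ\le C\|\hat\Sigma-\Sigma(\theta)\|_\infty$. Otherwise, $|\hat\theta-\theta|_\circ\le2|\theta|_\circ^2/\delta$. Therefore
$$c\gamma/\sqrt\nu\le C\mathcal R+C\gamma^2/\nu,$$
which proves the claim once $\nu/\gamma^2$ exceeds a large constant.

For $q=1$, omit $\vartheta$ and replace $\gamma$ by $\sqrt{\log K}$ throughout. ∎

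## B Lemmas

**Lemma B.1 (Stability of the parameters).** *Let $(\Lambda,\Psi)\in\mathcal P_b$. Let $\hat\Sigma=\hat\Lambda\hat\Lambda^{\rm T}+\hat\Psi$ be any $q$-factor covariance with $\delta=\|\hat\Sigma-\Sigma\|_\infty\le c$. Then $\|\hat\Lambda R-\Lambda\|_\infty+\|\hat\Psi-\Psi\|_\infty\le C\delta$ for some orthogonal $R$.*

*Proof.* For disjoint good sets $A,B$, the matrix $\hat\Sigma_{AB}$ has a bounded inverse. So (2.1) applies to both models. It gives $\|\hat\Lambda\hat\Lambda^{\rm T}-\Lambda\Lambda^{\rm T}\|_\infty\le C\delta$, and hence the bound on $\hat\Psi$. Fix a good set $U$. Polar decomposition gives an orthogonal $R$ with $\|\hat\Lambda_UR-\Lambda_U\|\le C\delta$. Now use $\lambda_i=\Lambda_U^{-1}(\Lambda\Lambda^{\rm T})_{Ui}$ and the same identity for $\hat\Lambda R$. ∎

**Lemma B.2 (Gaussian circulations).** *The seminorm in (A.7) satisfies $\mathbb E|\xi|_0\le C\gamma$.*

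*Proof.* Write $\bar\psi=(\psi^-+\psi^+)/2$. Since $\phi^-\psi^+-\phi^+\psi^-=2\bar\psi\nabla\phi-\nabla(\phi\psi)$,
$$B_a(\phi,\psi)=2\langle\Pi a,\bar\psi\nabla\phi\rangle.\tag{B.1}$$
Thus $B_a$ is an antisymmetric form that vanishes when either argument is constant. Let $X$ be the skew operator on $\mathcal H$ that represents $B_\xi$. Then $|\xi|_0=\|X\|$.

Let $t_k\in\mathcal H$ represent evaluation at $k$, so that $\Gamma_k=\langle t_k,\Gamma\rangle_{\mathcal H}$. Apply F3 to $T=\{t_1,\dots,t_K\}$, taking $T_j=T$ for large $j$. Put $\mathcal H_j={\rm span}(T_0\cup\dots\cup T_j)$ and $\mathcal H_{-1}=0$. Let $P_j$ project onto $\mathcal H_j\ominus\mathcal H_{j-1}$, and set $D=\sum_j2^{j+1}P_j$. Then $D\succeq I$, and
$${\rm tr}\,e^{-D}\le\sum_{j\ge0}(2e^{-2})^{2^j}<1,$$
$$\langle t_k,Dt_k\rangle_{\mathcal H}\le2\,{\rm Var}\,\Gamma_k+\sum_{j\ge1}2^{j+1}{\rm dist}(t_k,T_{j-1})^2\le C\gamma^2.$$

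Let $\psi^{(i)}$ be an orthonormal eigenbasis of $D$, with eigenvalues $d_i$. Since $\sum_id_i(\psi_k^{(i)})^2=\langle t_k,Dt_k\rangle_{\mathcal H}$, equation (B.1) gives
$$\mathbb E\langle X\phi,DX\phi\rangle_{\mathcal H}\le4\sum_e(\nabla\phi)_e^2\sum_id_i(\bar\psi_e^{(i)})^2\le\tau^2\|\nabla\phi\|^2,\qquad\tau=C\gamma.$$
The Hermitian Gaussian matrix $M=\sqrt{-1}\,D^{1/2}XD^{1/2}/\tau$ therefore satisfies $\mathbb EM^2\preceq D$. By F4 and monotonicity of the trace exponential,
$$\mathbb E\,{\rm tr}\,e^{M-2D}\le{\rm tr}\,e^{-D}<1.$$
So $z=\max\{0,\lambda_{\max}(M-2D)\}$ has mean at most one. We have $M\preceq(2+z)D$, that is, $\sqrt{-1}\,X\preceq\tau(2+z)I$. The spectrum of $\sqrt{-1}\,X$ is symmetric about zero, so $\mathbb E\|X\|\le3\tau$. ∎

**Lemma B.3 (A seminorm stable under multiplication).** *There is a seminorm $|\cdot|_*\ge|\cdot|_0$ on $\mathbb R^E$ satisfying (A.8).*

*Proof.* Define recursively
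$$|a|_{j+1}=\frac1{4\gamma}\mathbb E\big(|\Gamma^-a|_j+|\Gamma^+a|_j\big),\qquad|a|_*=\sum_{j\ge0}|a|_j.$$
Multiplication by $\Gamma^\pm$ has operator norm at most $\|\Gamma\|_\infty$. Applying F1 conditionally on $\Gamma$ gives $\mathbb E|\xi|_{j+1}\le\frac12\mathbb E|\xi|_j$. By Lemma B.2, $\mathbb E|\xi|_*\le C\gamma$. The set on which $|\cdot|_*$ is finite is a subspace of full measure, so it is all of $\mathbb R^E$. Finally, $\mathbb E|\Gamma^\pm a|_*\le4\gamma\sum_j|a|_{j+1}\le4\gamma|a|_*$. ∎

The last lemma is the reverse form of a convex comparison inequality of Hargé (2004). We prove it by the stochastic localization method of Eldan (2013).

**Lemma B.4 (Spread of a density).** *Let $\theta$ have density $e^{-U}$ with Gaussian tails, where $U$ is $C^2$ and $\|{\rm Hess}\,U\|\le1$. Then $\mathbb E|\theta-a|\ge\frac12\mathbb E|\xi|$ for every seminorm $|\cdot|$ and every fixed $a$.*

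*Proof.* Observe $t\theta+B_t$, where $B$ is an independent Brownian motion. Let $a_t$ and $C_t$ be the conditional mean and covariance of $\theta$ at time $t$. The filtering equation is $da_t=C_t\,d\tilde B_t$, for a Brownian motion $\tilde B$. The negative log conditional density has Hessian at most $(1+t)I$. The Cramér–Rao inequality for a location family thus gives $C_t\succeq(1+t)^{-1}I$.

The function $v(t,x)=\mathbb E|x+(1+t)^{-1/2}\xi|$ is smooth, and it is convex and Lipschitz in $x$. It satisfies $\partial_tv=-\frac12(1+t)^{-2}\Delta v$. By Itô's formula, $v(t,a_t-a_0)$ has drift
$$\tfrac12{\rm tr}\big[(C_t^2-(1+t)^{-2}I)\,{\rm Hess}\,v\big]\ge0.$$
Together with Jensen's inequality, this gives
$$\mathbb E|\xi|=v(0,0)\le\mathbb Ev(t,a_t-a_0)\le\mathbb E|\theta-\mathbb E\theta|+(1+t)^{-1/2}\mathbb E|\xi|.$$
Let $t\to\infty$, and use $\mathbb E|\theta-\mathbb E\theta|\le2\,\mathbb E|\theta-a|$. ∎
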